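# Minimizing symmetric submodular functions along a tree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $s$ be a symmetric submodular function on an $n$-element set $V$, and let a spanning tree on $V$ be given. For fixed $k\geqslant 2$, we give a deterministic combinatorial algorithm that minimizes $s$ over the nontrivial sets cutting at most $k$ tree edges. It uses $O(n^{k-1}\log n)$ comparisons of function values and never needs the values themselves. When some nontrivial minimizer cuts at most two, or at most three, edges of the given tree, the $O(n^3)$ bound of Queyranne's theorem therefore drops to $O(n\log n)$, or $O(n^2\log n)$. The first of these bounds is optimal for comparisons. Suitable trees can be computed from any given graph whose cut function approximates $s$ within a fixed factor below $3/2$, or below $2$. We obtain no improvement for unconstrained minimization without such side information.

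*Keywords:* Symmetric submodular function minimization; Comparison oracle; Spanning trees; Minimum cuts

## 1. Introduction

Let $V$ be a set of $n\geqslant 2$ elements. A function $f:2^V\to\mathbb R$ is *submodular* if

$$f[A\cup B]+f[A\cap B]\leqslant f[A]+f[B]\qquad\text{for all }A,B\subseteq V, \tag{1}$$

and *symmetric* if $f[A]=f[V\setminus A]$ for all $A\subseteq V$. A subset is *nontrivial* if it is neither $\emptyset$ nor $V$. Throughout, $s$ is symmetric and submodular, and a *minimizer* is a nontrivial set of least $s$-value.

We access $s$ through a *comparison oracle*. Given two nontrivial sets $A$ and $B$, it reports whether $s[A]$ is less than, equal to, or greater than $s[B]$. If $s$ is the symmetric part $s_f[A]\doteq\frac12(f[A]+f[V\setminus A])$ of a submodular function $f$, four calls to a value oracle for $f$ simulate one comparison. Our upper bounds thus hold for value oracle calls as well.

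Queyranne [1, Theorem 3] finds a minimizer with $O(n^3)$ value oracle calls and $O(n^3)$ other operations. Fox and Woodruff [2], using an ordering of Iwata and Konno [3], show that $O(n^3)$ comparisons suffice. This is the best bound we know for comparisons. With a value oracle, the randomized reductions of Chekuri and Quanrud [4] and of Mukhopadhyay and Nanongkai [5] lead to general submodular minimization with polylogarithmic overhead. Combined with the cutting plane algorithm of Ene and Nguyen [6], they give $n^2\log^{O(1)}n$ calls.

For cut functions of graphs, faster algorithms follow a plan due to Karger [7]. One first finds a spanning tree that meets some minimum cut in at most two edges, and then searches the cuts determined by one or two tree edges. Mukhopadhyay and Nanongkai [8] perform the second stage with $n\log^{O(1)}n$ cut queries; see also Gawrychowski, Mozes and Weimann [9]. Their method decomposes the tree into paths, identifies pairs of paths joined by much edge weight, and searches Monge matrices.

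We carry out the second stage for every symmetric submodular function, using only comparisons. Let $T=(V,E)$ be a tree, let $\delta(X)$ be the set of edges of $T$ with exactly one end in $X$, and put

$$\mathcal F_k\doteq\{X\subseteq V:\ 1\leqslant|\delta(X)|\leqslant k\}.$$

For fixed $k\geqslant2$, Theorem 3 minimizes $s$ over $\mathcal F_k$ with $O(n^{k-1}\log n)$ comparisons and other operations. No relation between $s$ and $T$ is needed for this statement. For the unconstrained problem of [1], the consequences are as follows.

| Side information | Comparisons |
|---|---|
| A tree with a minimizer in $\mathcal F_2$ | $O(n\log n)$, deterministic and optimal |
| A tree with a minimizer in $\mathcal F_3$ | $O(n^2\log n)$, deterministic |
| A connected graph with cut function $g\leqslant s\leqslant\alpha g$, fixed $\alpha<3/2$ | $O(n\log n)$, randomized |
| The same, with fixed $\alpha<2$ | $O(n^2\log n)$, randomized |

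The last two rows become deterministic at the cost of a further factor $\log n$.

These results fall short of a better worst-case bound for all symmetric submodular functions. We do not construct a suitable tree from the oracle alone, and the algorithm does not verify that $\mathcal F_k$ contains a minimizer. What we gain is a nearly linear or nearly quadratic bound, with a weaker oracle and no graph structure on $s$, once the side information is available.

Section 2 defines partners and shows how to find one by bisection. The underlying condition is a submodular form of the "interest" relation between tree edges in [8,9]. Section 3 shows that the other tree edges of a suitable optimum set determine its last one, up to a constant number of possibilities. This replaces both the path decomposition and the Monge search. Section 4 treats approximating graphs and proves the lower bound.

## 2. Partners

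A *branch* is a set $B$ with $|\delta(B)|=1$, that is, a component obtained by deleting one edge of $T$. Root $T$ arbitrarily, list $V$ in depth-first preorder, and read this list cyclically. Every branch is then a cyclic interval.

Let $U$ be a nontrivial set. Starting from any element of $U$, go once around the cyclic order, and let $v_1,\ldots,v_m$ be the elements of $V\setminus U$ in the order met. Put $S_t\doteq\{v_1,\ldots,v_t\}$. The *partner* of $U$ is the element returned by the following procedure.

**Algorithm PARTNER**$[U]$

1. $\ell\leftarrow0$; $h\leftarrow m$
2. **while** $h-\ell>1$
3. &emsp;**do** $t\leftarrow\lfloor(\ell+h)/2\rfloor$
4. &emsp;&emsp;**if** $s[U\cup S_t]<s[S_t]$ **then** $h\leftarrow t$ **else** $\ell\leftarrow t$
5. **return** $v_h$

The procedure makes at most $\lceil\log_2 n\rceil$ comparisons. Since $0<t<m$ in Step 4, all compared sets are nontrivial.

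**Lemma 1.** *The partner of $U$ belongs to every branch $B$ that is disjoint from $U$ and satisfies $s[U\cup B]<s[B]$.*

**Proof.** If $B\subseteq S\subseteq V\setminus U$, then (1), applied to $U\cup B$ and $S$, gives

$$s[U\cup S]-s[S]\leqslant s[U\cup B]-s[B]<0. \tag{2}$$

If instead $S$ is disjoint from $U\cup B$, apply (2) to $V\setminus(U\cup S)$, which contains $B$. By symmetry,

$$s[S]<s[U\cup S]. \tag{3}$$

As $B$ is a cyclic interval avoiding $U$, we have $B=\{v_i,\ldots,v_j\}$ for some $i\leqslant j$. The test in Step 4 fails for $t<i$ by (3), and succeeds for $t\geqslant j$ by (2). Hence $h\geqslant i$ and $\ell<j$ throughout. At termination $h=\ell+1$, so $i\leqslant h\leqslant j$. □

A partner shows in which direction to look for a missing edge. The next inequality shows where to stop.

**Lemma 2.** *Let $X$ be the disjoint union of $P$ and $Q$, and let $N\subseteq V\setminus X$ satisfy $s[N]>s[X]$. Then $s[P\cup N]>s[Q]$.*

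**Proof.** The sets $P\cup N$ and $V\setminus X$ have union $V\setminus Q$ and intersection $N$. By (1) and symmetry,

$$s[P\cup N]+s[X]\geqslant s[Q]+s[N]>s[Q]+s[X].\qquad\square$$

## 3. Using partners to find an optimum set

Every nonempty $F\subseteq E$ equals $\delta(X)$ for exactly one pair $\{X,V\setminus X\}$ of nontrivial sets. We call these the *shores* of $F$, and write $s\langle F\rangle$ for their common value. Note that $\delta(X\triangle X')=\delta(X)\triangle\delta(X')$. We abbreviate $F\cup\{e\}$ to $F+e$, and $F\setminus\{e\}$ to $F-e$. For $H\subseteq E$ and $e\in E$, let

$$\operatorname{key}_H[e]\doteq\begin{cases}s\langle H+e\rangle&\text{if }e\notin H,\\ +\infty&\text{otherwise.}\end{cases}$$

The *median* of $y,u,u'\in V$ is the vertex nearest to $y$ on the tree path between $u$ and $u'$.

The algorithm sorts the sets of fewer than $k$ edges by value. It then extends each of them by one edge in a bounded number of ways.

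**Algorithm TREE-OPTIMUM**$[V,s,T,k]$

1. Sort the sets $F'\subseteq E$ with $1\leqslant|F'|\leqslant k-1$ by value, recording ties; put them all in a list $\mathcal L$
2. **for** each $F'\subseteq E$ with $|F'|=k-1$
3. &emsp;**do** let $Z$ be the set of ends of the edges in $F'$
4. &emsp;&emsp;let $Z'$ consist of $Z$ and the partners of the two shores of $F'$
5. &emsp;&emsp;**for** all $y\in Z'$, all $u,u'\in Z$, and all $G\in\{F'\}\cup\{\{g\}:g\in F'\}$
6. &emsp;&emsp;&emsp;**do** $x\leftarrow$ the median of $y,u,u'$; $H\leftarrow F'\setminus G$
7. &emsp;&emsp;&emsp;&emsp;find the first edge $e$ on the path from $x$ to $y$ with $\operatorname{key}_H[e]\leqslant s\langle G\rangle$
8. &emsp;&emsp;&emsp;&emsp;if there is one, add $F'+e$ to $\mathcal L$
9. **return** a shore of a member of $\mathcal L$ of least value

Step 7 needs no oracle call, since $G$ and $H+e$ have at most $k-1$ edges and were ranked in Step 1. Every set submitted to the oracle is a union of $O(k)$ intervals of the preorder. As in [1], expanding such a description into a subset of $V$ is counted as part of the oracle call.

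**Theorem 3.** *Fix $k\geqslant2$. For every symmetric submodular function $s$ and every spanning tree $T$ on $V$, the algorithm TREE-OPTIMUM returns a set minimizing $s$ over $\mathcal F_k$. It uses $O(n^{k-1}\log n)$ comparisons and $O(n^{k-1}\log n)$ other operations. In particular, it returns a minimizer of $s$ whenever some minimizer cuts at most $k$ edges of $T$.*

**Proof.** Every member of $\mathcal L$ has between $1$ and $k$ edges, so it suffices to show that $\mathcal L$ contains an optimum edge set. This is clear if some optimum edge set has fewer than $k$ edges. Assume that none has, and let $F$ be optimum, so that $|F|=k$. If $k=2$, choose $F$ with its two edges as close together in $T$ as possible.

*Choice of the missing edge.* The $k+1\geqslant3$ components of $T-F$ form a tree whose edges are those of $F$. Adjacent components lie in opposite shores of $F$. Let $B$ be a leaf component, joined by the edge $b$ to a component $M$. Then $M$ is incident with another edge $b'\in F$. Let $X$ be the shore containing $B$. Then $M\cap X=\emptyset$, the set $X\setminus B$ is nonempty, and $\delta(X\setminus B)=F-b$.

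Name the two sets $B$ and $X\setminus B$ as $P$ and $Q$ in such a way that

$$s[P]\leqslant s[Q]. \tag{4}$$

One of $b,b'$ lies in $\delta(P)$; call it $c$, and call the other $d$. Put

$$F'\doteq F-c,\qquad G\doteq\delta(Q),\qquad H\doteq F'\setminus G=\delta(P)-c.$$

If $Q=B$ then $G=\{b\}$, and otherwise $G=F'$. So $G$ is among the sets tried for $F'$ in Step 5. We show that, for some $y,u,u'$, Step 7 finds $c$.

*Choice of the path.* Let $C$ be the component of $T-c$ that does not contain $M$. If an edge of $F'$ lies in $C$, let $y$ be one of its ends.

Otherwise $C$ is a component of $T-F$ contained in $X$, and $U\doteq X\setminus C$ is a shore of $F'$. Since $C$ is a branch, it is not optimum, and so $s[U\cup C]=s[X]<s[C]$. Let $y$ be the partner of $U$, which lies in $C$ by Lemma 1. In both cases, $y\in Z'\cap C$.

Let $R$ be the smallest subtree containing those edges of $F'$ that do not lie in $C$. It contains $d$ and is disjoint from $C$. Let $x$ be the vertex of $R$ nearest to $y$. Since $R$ is a union of paths between vertices of $Z$, the vertex $x$ is the median of $y,u,u'$ for some $u,u'\in Z$. The path from $x$ to $y$ contains $c$ and meets $R$ only in $x$.

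*The search stops at $c$.* By (4),

$$\operatorname{key}_H[c]=s[P]\leqslant s[Q]=s\langle G\rangle.$$

Now let $e$ precede $c$ on the path. Then $e\notin F$, because every edge of $F'$ lies in $R$ or in $C$. Let $D$ be the component of $T-e$ containing $y$, and put $N\doteq D\setminus C$. The set $N$ is connected in $T$, satisfies $\delta(N)=\{e,c\}$, and contains the end of $c$ that lies in $M$. It is disjoint from $R$ and from $C$, so no edge of $F$ has both ends in $N$. Therefore $N\subseteq M\subseteq V\setminus X$.

Moreover, $s[N]>s[X]$. For $k\geqslant3$, this holds because $\delta(N)$ has fewer than $k$ edges. For $k=2$, we have $F=\{c,d\}$ and $e$ lies strictly between $d$ and $c$, so it holds by the choice of $F$.

Since $\delta(P\cup N)=\delta(P)\triangle\{e,c\}=H+e$, Lemma 2 yields

$$\operatorname{key}_H[e]=s[P\cup N]>s[Q]=s\langle G\rangle.$$

Thus Step 7 finds $c$, and Step 8 adds $F$ to $\mathcal L$.

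*Complexity.* Step 1 sorts $O(n^{k-1})$ items. For each $F'$, Step 4 takes $O(\log n)$ comparisons and operations, and Steps 5–8 add $O(1)$ candidates. Step 9 takes $O(n^{k-1})$ comparisons.

It remains to implement Steps 6 and 7 with $O(\log n)$ operations. For every vertex and every $j\leqslant\log_2n$, store its $2^j$-th ancestor. For each of the $O(n^{k-2})$ sets $H$ with $|H|\leqslant k-2$, also store the least rank of $\operatorname{key}_H$ on the segment leading to that ancestor. Doubling builds these tables with $O(n^{k-1}\log n)$ operations in total.

The ancestor table gives lowest common ancestors, and hence medians, in $O(\log n)$ operations. It also splits the path from $x$ to $y$ into $O(\log n)$ stored segments. We take the first segment whose least rank is at most the rank of $G$, and locate the required edge in it by repeated halving. □

When $T$ is a path, $\mathcal F_2$ is the family of all nontrivial intervals of a cyclic order, and $O(n)$ comparisons suffice. Indeed, the proof shows that either a single edge is optimum, or some optimum pair $\{c,d\}$ has the following form: $c$ is the nearest edge, to the left or to the right of $d$, with $s\langle\{c\}\rangle\leqslant s\langle\{d\}\rangle$. One pass with a stack in each direction finds all such pairs, and there are fewer than $2n$ of them.

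## 4. Related problems

We first replace the tree by approximate knowledge of $s$. The argument is Karger's use of tree packings [7].

Let $g$ be the cut function of a connected graph on $V$ with positive rational edge weights $w$, and let $\lambda$ be its least value on nontrivial sets. We use two known facts.

- **(a)** There is a probability distribution on the spanning trees of the graph under which each edge $e$ appears with probability at most $2w[e]/\lambda$ [10,11]. One with polynomial support can be computed in polynomial time [12].
- **(b)** For fixed $\alpha\geqslant1$, there are $O(n^{2\alpha})$ nontrivial sets $X$ with $g[X]\leqslant\alpha\lambda$ [13]. They can be listed in deterministic polynomial time [14].

**Corollary 4.** *Fix $k\geqslant2$ and $1\leqslant\alpha<(k+1)/2$. Suppose that a graph as above is given, and that some minimizer $X$ of $s$ satisfies $g[X]\leqslant\alpha\lambda$. This holds, in particular, if $g\leqslant s\leqslant\alpha g$ on all nontrivial sets. Then a minimizer of $s$ can be found in polynomial time*

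1. *with probability at least $2/3$, using $O(n^{k-1}\log n)$ comparisons;*
2. *deterministically, using $O(n^{k-1}\log^2 n)$ comparisons.*

**Proof.** If $g\leqslant s\leqslant\alpha g$ and $X'$ is a minimum cut of the graph, then $g[X]\leqslant s[X]\leqslant s[X']\leqslant\alpha\lambda$.

Call a nontrivial set *light* if its $g$-value is at most $\alpha\lambda$. A light set cuts at most $2\alpha$ edges, in expectation, of a tree drawn as in (a). By Markov's inequality, it cuts at most $k$ edges with probability at least

$$\gamma\doteq1-\frac{2\alpha}{k+1}>0.$$

For the first claim, apply Theorem 3 to $\lceil2/\gamma\rceil$ independent trees and keep the best set.

For the second, list the light sets by (b). Say that a tree *covers* a set if the set cuts at most $k$ of its edges. By averaging, some tree in the support of (a) covers at least a fraction $\gamma$ of the light sets not yet covered. Choosing such trees greedily covers all light sets with $O(\gamma^{-1}\log n)$ trees. Apply Theorem 3 to each and keep the best set. □

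We next show that Theorem 3 is optimal for $k=2$. The proof follows the perturb-and-count pattern of the $\Omega(n\log n)$ bound of Fox and Woodruff [2], which concerns graph cuts without a given tree.

**Theorem 5.** *Let $n=2m+1$ and let $T$ be a star. Suppose that a randomized algorithm makes at most $q$ comparisons and, with probability at least $2/3$, finds a minimizer of any symmetric submodular function that has a minimizer in $\mathcal F_2$. Then $q=\Omega(n\log n)$.*

**Proof.** Let $r$ be the centre of the star, and let $\mathcal M$ be a perfect matching on the set $L\doteq V\setminus\{r\}$. Give weight $1$ to every edge of the complete graph on $V$. Add $n$ to each edge at $r$, and add $n^2$ to each edge of $\mathcal M$. The resulting cut function satisfies

$$g_{\mathcal M}[S]=|S|(2n-|S|)+n^2\,\bigl|\{P\in\mathcal M:\ |P\cap S|=1\}\bigr|\qquad(S\subseteq L).$$

Its least nontrivial value is $4n-4$, attained by every pair $P\in\mathcal M$. These pairs lie in $\mathcal F_2$.

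For $P\in\mathcal M$, obtain $s_{\mathcal M,P}$ from $g_{\mathcal M}$ by lowering the values of $P$ and $V\setminus P$ by $1$. This function is symmetric. It is also submodular: (1) is an identity for nested sets, and for other pairs $A,B$ the function $g_{\mathcal M}$ satisfies (1) with slack twice the weight between $A\setminus B$ and $B\setminus A$, which is at least $2$. The only minimizers of $s_{\mathcal M,P}$ are $P$ and its complement.

Choose $\mathcal M$ uniformly, and then $P\in\mathcal M$ uniformly. Fix the algorithm's random bits so that it succeeds on $s_{\mathcal M,P}$ with probability at least $2/3$ over this choice.

Consider its run on $g_{\mathcal M}$. Let $\Gamma_{\mathcal M}$ be the set of pairs in $L$ that are compared or returned in this run, either directly or as complements. Then $|\Gamma_{\mathcal M}|\leqslant2q+1$. If $P\notin\Gamma_{\mathcal M}$, the run on $s_{\mathcal M,P}$ is identical and fails. Hence $|\mathcal M\cap\Gamma_{\mathcal M}|$ has mean at least $2m/3$. Since it never exceeds $m$, it is at least $h\doteq\lceil m/2\rceil$ with probability at least $1/3$.

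The oracle's answers determine $\Gamma_{\mathcal M}$, so this set has at most $3^q$ possible values. Each of them has at most $2^{2q+1}$ subsets. Any $h$ given pairs all belong to $\mathcal M$ with probability at most

$$\frac1{(2m-1)(2m-3)\cdots(2m-2h+1)}\leqslant m^{-m/2}.$$

A union bound gives $1/3\leqslant3^q\,2^{2q+1}m^{-m/2}$, and so $q=\Omega(m\log m)$. □

Two questions remain. We do not know whether $n\log^{O(1)}n$ comparisons suffice in Theorem 3 for every fixed $k$. Nor do we know how to find suitable trees for an arbitrary $s$. If $O(n^{3-\varepsilon})$ comparisons could produce $O(n^{2-\varepsilon})$ trees, one of which has a minimizer in its family $\mathcal F_2$, then Theorem 3 would give a subcubic comparison algorithm for the unconstrained problem.
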